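# The Bethe Approximation Is an Asymptotic Upper Bound for Every Model on Almost Every Sparse Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-reweighted free energies are valued because they bound the partition function $Z$ from above. We show that on almost every sparse graph the Bethe approximation $Z_B$ does so too, up to a vanishing error per variable, for all potentials at once. On a random graph with $n$ vertices and average degree $d$, every pairwise model with a bounded number of states satisfies $\log Z\le\log Z_B+O(n\log(d\log n)/\log n)$. The potentials may be frustrated, unbounded, and chosen after seeing the graph. The error term has optimal order for $d\ge\log n$, and the worst underestimate is $o(n)$ exactly when $d=n^{o(1)}$. Up to this term, Bethe is at least as accurate as every tree-reweighted approximation on every such model. The result follows from an entropy inequality for arbitrary joint distributions.

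## 1 INTRODUCTION

A Markov random field specifies a distribution through local potentials, leaving its partition function $Z$ and its marginals to be computed. Since this is intractable in general, variational methods replace the entropy by a combination of singleton and pairwise terms. The best known choice gives the *Bethe approximation* $Z_B$, whose interior stationary points are the fixed points of *belief propagation* (BP, Yedidia et al., 2005). Other *counting numbers* give the *tree-reweighted* approximation (TRW, Wainwright et al., 2005), which guarantees $Z_T\ge Z$. Bethe has no such guarantee, yet is usually more accurate (Meshi et al., 2009; Weller et al., 2014).

Weller (2015) pointed to an explanation. Always $Z_B\le Z_T$, so Bethe is the better estimate whenever $Z\le Z_B$. He proved $Z\le Z_B$ for a single frustrated cycle and for some related models, and left open how the effects of many balanced and frustrated cycles combine.

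We show that for almost every sparse topology, no combination of cycles can push $Z_B$ far below $Z$. If a graph is drawn uniformly with $n$ vertices and $n^{1+o(1)}$ edges, then with high probability

$$\log Z-o(n)\ \le\ \log Z_B\ \le\ \log Z_T\qquad\text{for every choice of potentials.}$$

In §3–4, we prove that on such a graph the Bethe entropy of any distribution nearly bounds its true entropy, once a small fraction of the variables is clamped. In §5, we deduce the bound on $Z$ and give matching examples. In §6, we discuss counting numbers, polytopes and marginals.

### 1.1 RELATED WORK

**Context.** For attractive binary models, $Z_B\le Z$ (Sudderth et al., 2007; Ruozzi, 2012). For arbitrary binary pairwise models, $Z\le2^\nu Z_B$, where $\nu$ is the size of a smallest feedback vertex set (Weller and Jebara, 2014b). However, $\nu$ is linear in $n$ already for cubic graphs. Sharp ratios are known for the permanent (Anari and Rezaei, 2019), including their dependence on girth (Dong and Jain, 2026).

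On random and locally tree-like graphs, Bethe formulas have been proved for particular models or under correlation decay assumptions (Dembo et al., 2013; Bapst and Coja-Oghlan, 2016). Interpolation gives upper bounds under convexity assumptions on randomly drawn potentials (Franz and Leone, 2003; Coja-Oghlan and Perkins, 2019b).

Closest to our work are first moment results, which bound the number of configurations with given *spatially averaged* statistics by a Bethe entropy (Bowen, 2010; Vontobel, 2013; Backhausz and Szegedy, 2018; Backhausz et al., 2022). Applied directly to potentials that depend on the graph, they lose the description length of the potentials. That loss is of order $n$ or more, as large as the entropy itself.

**Contributions.** Theorems 4 and 5 need no assumption on the sign, strength or origin of the potentials, and allow growing degrees. Theorem 6 identifies the range of degrees in which such a result can hold. To our knowledge, an $o(n)$ bound at all temperatures was not known even for Ising models on random cubic graphs with adversarial edge signs. Theorem 8 extends the BP fixed point theorem of Coja-Oghlan and Perkins (2019a), for bounded degree pairwise models, to potentials assigned adversarially from a finite set.

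We use many independent samples to dilute the cost of a union bound. A related use of replicas appears in the study of dense Gaussian spin glasses (Subag, 2024; Chen et al., 2023). Our main new device is a recursion that examines each edge with a number of samples matched to its strength.

## 2 PRELIMINARIES

Let $G=(\mathcal V,\mathcal E)$ be a simple graph on $n$ vertices, and let $\mathcal P$ be the set of all unordered pairs of distinct vertices. Variables $X_i$ take values in $[q]=\{1,\dots,q\}$, with $q\ge2$. A *model on $G$* is a distribution

$$\mu(x)=\frac{\exp(-E(x))}{Z},\qquad E(x)=-\sum_{i\in\mathcal V}\theta_i(x_i)-\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j).$$

Potentials may take the value $-\infty$, provided $Z>0$. Logarithms are natural. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $q$, and $C$ may increase between statements.

### 2.1 ENTROPY APPROXIMATIONS AND POLYTOPES

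For any distribution $\mu$ on $[q]^{\mathcal V}$, write $S(\mu)$ for its entropy, $S_i$ for the entropy of $X_i$, and $I_e$ for the mutual information of a pair $e\in\mathcal P$. Define the *total correlation* and the *total pairwise information* by

$$\mathrm{TC}(\mu)=\sum_iS_i-S(\mu),\qquad J(\mu)=\sum_{e\in\mathcal P}I_e .$$

Counting numbers $\{c_i,\rho_e\}$ specify the approximations

$$S_A=\sum_{i\in\mathcal V}c_iS_i-\sum_{e\in\mathcal E}\rho_eI_e,\qquad \mathcal F_A=\mathbb E(E)-S_A .$$

These depend only on singleton and edge marginals. Hence they extend from the *marginal polytope* $\mathbb M$ of globally consistent marginals to the *local polytope* $\mathbb L$ of pairwise consistent ones. For $\mathbb M\subseteq\mathbb K\subseteq\mathbb L$, put $\log Z_A^{\mathbb K}=-\inf_{\mathbb K}\mathcal F_A$, and let $Z_A=Z_A^{\mathbb L}$.

Bethe, denoted by the subscript $B$, has all counting numbers equal to 1. TRW has $c_i=1$ and $\rho_e\le1$. For a true distribution,

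$$S(\mu)-S_B(\mu)=\sum_{e\in\mathcal E}I_e-\mathrm{TC}(\mu).\tag{1}$$

### 2.2 SPREAD RANDOM GRAPHS

We need only one property of the random topology, a weighted form of spreadness (see Frankston et al., 2021). Call $G$ *$(d,p)$-spread* if there are numbers $p_e\in[0,p]$, for $e\in\mathcal P$, such that

$$\sum_{e\in\mathcal P}p_e\le\frac{dn}2,\qquad \Pr(F\subseteq\mathcal E)\le p_F:=\prod_{e\in F}p_e\quad\forall F\subseteq\mathcal P.\tag{2}$$

Throughout, we set

$$L=\log(1/p),\qquad\lambda=\log(dL),\qquad\epsilon=\lambda/L,$$

and assume $d\ge2$ and $L\ge2$, so that $\lambda\ge1$.

Examples include the Erdős–Rényi graph $G(n,d/n)$, and any graph with independent edges whose probabilities satisfy these bounds, such as a sparse block model. The uniform graph with $m$ edges qualifies with $p_e=m/\binom n2$. A random $M$-cover of any simple graph of average degree $d_0$ is $(3d_0,3/M)$-spread, because $(M-f)!/M!\le(3/M)^f$ for $0\le f\le M$.

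### 2.3 CLAMPING VARIABLES

Fix $\tau\in(0,\frac12]$. Draw $t$ uniformly from $[\tau,2\tau]$, put each vertex in $U$ independently with probability $t$, and draw $X_U$ from $\mu$. Let $\mu^U$ be the random distribution obtained by conditioning on $X_U$. The following is a version of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

**Lemma 1.** *For every $\mu$ and $A\subseteq\mathcal V$, we have $\mathbb E\sum_{j\notin A}I(X_A;X_j\mid X_U)\le|A|\log q/\tau$. Moreover,*

$$\mathbb EJ(\mu^U)\le\frac{n\log q}{2\tau},\qquad S(\mu)\le\mathbb ES(\mu^U)+2\tau n\log q.$$

*Proof.* Let $h(t)$ be the conditional entropy of $X_A$ given $X_U$, averaged over $U$ at fixed $t$. Differentiating in each inclusion probability gives

$$-h'(t)=\sum_j\mathbb E\,I(X_A;X_j\mid X_{U\setminus j})\ge\sum_j\mathbb E\,I(X_A;X_j\mid X_U).$$

Integrate over $[\tau,2\tau]$ and use $0\le h\le|A|\log q$. Summing over singletons $A$ bounds $J$. The last claim is the chain rule, since $X_U$ has entropy at most $|U|\log q$. ∎

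### 2.4 EMPIRICAL DISTRIBUTIONS

Write $D$ for KL divergence. For a sequence $y$ of $k$ symbols from an alphabet of size $a$, let $\hat P_y$ be its empirical distribution, or *type*. There are at most $(k+1)^a$ types, and $\exp(-kS(\hat P_y))=\hat P_y^{\otimes k}(y)$ sums to at most 1 over the sequences of each type. Hence, for every distribution $P$,

$$\mathbb E_{Y\sim P^{\otimes k}}\exp\big(kD(\hat P_Y\|P)\big)\le\sum_y\exp\big(-kS(\hat P_y)\big)\le(k+1)^a.\tag{3}$$

## 3 DETECTING EDGES FROM SAMPLES

By (1), we must show that the information on the edges cannot much exceed the total correlation. The idea is that $k$ samples from $\mu$ reveal about $kI_e$ nats about the location of edge $e$. If the edge information were too large, then the samples would allow the random graph to be compressed.

We can only count on about $L$ nats of uncertainty in the location of an edge. Strong edges should therefore be examined with few samples, and weak edges with many.

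### 3.1 A SCORE FOR ONE PAIR

Given $k$ configurations $y=(x^1,\dots,x^k)$, let $\hat I_e(y)$ be the mutual information of their empirical distribution on the pair $e$. Define the capped score

$$T_e(y)=\min\{\exp(k\hat I_e(y)),\ p^{-1/2}\}\ \ge1.$$

This function does not depend on $\mu$ or on the realized graph. The next result shows that it is small for nearly independent pairs, while its logarithm recovers almost all of $kI_e$.

**Lemma 2.** *Let $k\ge8$ and $Y\sim\mu^{\otimes k}$. For every $e\in\mathcal P$,*

$$\mathbb E\,T_e(Y)\le2(k+1)^{q^2}+p^{-1/2}kI_e.\tag{4}$$

*If $kI_e\le L/4$, then also*

$$\mathbb E\log T_e(Y)\ge kI_e-2q\log(k+1)-\frac{2+\log k}4-\frac{q^2\log^2k}L.\tag{5}$$

*Proof in Appendix.*

### 3.2 SCORING EDGES AT MANY SCALES

Assume for the rest of §3 and in §4 that $\epsilon$ is below a sufficiently small constant depending on $q$. In particular, $L\ge1/\epsilon$ is large. Set

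$$k_0=\lfloor L/(4\log q)\rfloor\ge8,\qquad k_s=2^sk_0,$$

and let $R$ be the least index with $k_R\ge dL^2$. Put $K=(k_R+1)^{q^2}$ and $z=1/(dK)$. Then

$$R+1\le k_R\le2dL^2\le\exp(2\lambda),\qquad (R+1)z\le\frac1d,\qquad\log\frac1z=O(\lambda).\tag{6}$$

For $F\subseteq\mathcal P$ and a tuple $y$ of $k_s$ configurations, define

$$w_s(y;F)=\prod_{e\in F}\big(zT_e(y)\big)\cdot\exp\Big(-z\sum_{e\in\mathcal P}p_eT_e(y)\Big).$$

The exponential factor ensures that, for every $y$,

$$\sum_{F\subseteq\mathcal P}p_F\,w_s(y;F)=\prod_{e\in\mathcal P}\big(1+zp_eT_e(y)\big)\exp\big(-zp_eT_e(y)\big)\le1.\tag{7}$$

Given any sets $F_0,\dots,F_R\subseteq\mathcal P$, we now construct strictly positive distributions $\pi_s$ on tuples of $k_s$ configurations. Under $\pi_0$, the sequences $y_i\in[q]^{k_0}$ at different vertices are independent, each with probability proportional to $\exp(-k_0S(\hat P_{y_i}))$. This is the universal code of Shtarkov (1987). For $s=0,\dots,R$, let

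$$A_s=\sum_y\pi_s(y)w_s(y;F_s),\qquad\nu_s(y)=\frac{\pi_s(y)w_s(y;F_s)}{A_s},\qquad\pi_{s+1}=\nu_s\otimes\nu_s.\tag{8}$$

Thus each step reweights by one class of edges and then doubles the number of samples. All the randomness that we need from $G$ is contained in the following statement, which does not mention $\mu$.

**Lemma 3.** *With probability at least $1-(dL)^{-n}$, we have $|\mathcal E|\le5\lambda dn$, and for all pairwise disjoint $F_0,\dots,F_R\subseteq\mathcal E$ and all $s\le R$,*

$$\log A_s\le5\lambda n+\log(1/z)\sum_{r<s}|F_r|.\tag{9}$$

*Proof.* The distribution $\pi_s$ depends only on $F_0,\dots,F_{s-1}$. With these fixed, (7) gives $\sum_{F_s}p_{F_s}A_s\le1$. Let

$$\Xi_s=\sum_{\text{disjoint }F_0,\dots,F_s\subseteq\mathcal E}z^{|F_0|+\dots+|F_{s-1}|}A_s.$$

By (2), given disjoint sets $F_0,\dots,F_s$ all lie in $\mathcal E$ with probability at most $p_{F_0}\cdots p_{F_s}$. Apply this, drop the disjointness restriction, and sum first over $F_s$. Using (6),

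$$\mathbb E\,\Xi_s\le\Big(\prod_{e\in\mathcal P}(1+zp_e)\Big)^s\le\exp(szdn/2)\le\exp(n).$$

By Markov's inequality, the probability that some $\Xi_s$ exceeds $\exp(5\lambda n)$ is at most $(R+1)\exp(n-5\lambda n)\le\exp(-2\lambda n)$. Outside this event, each term of $\Xi_s$ is at most $\exp(5\lambda n)$, which is (9).

Also $\mathbb E\,2^{|\mathcal E|}=\sum_F\Pr(F\subseteq\mathcal E)\le\exp(dn/2)$. Hence $|\mathcal E|>5\lambda dn$ with probability at most $\exp(-2\lambda n)$. The two failure probabilities sum to at most $\exp(-\lambda n)=(dL)^{-n}$. ∎

## 4 BOUNDING THE TRUE ENTROPY

**Theorem 4.** *There is $C=C(q)$ such that the following holds. Let $G$ be $(d,p)$-spread with $\epsilon\le1/C$. With probability at least $1-(dL)^{-n}$, every distribution $\mu$ on $[q]^{\mathcal V}$ satisfies*

$$S(\mu)\le S_B(\mu)+C\epsilon n+\sqrt p\,J(\mu).$$

*Proof.* Fix a graph satisfying Lemma 3, and then any $\mu$. Sort the edges by strength into the disjoint classes

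$$F_s=\{e\in\mathcal E:\ L/8<k_sI_e\le L/4\},\qquad s=0,\dots,R.$$

Every edge has $k_0I_e\le L/4$. If $I_e>1/(dL)$, then $k_RI_e>L$, so $e$ belongs to some class. Write $\Sigma=\sum_s\sum_{e\in F_s}I_e$. The bound on $|\mathcal E|$ and the definition of $F_s$ give

$$\sum_{e\in\mathcal E}I_e\le\Sigma+5\epsilon n,\qquad\sum_s\frac{|F_s|}{k_s}\le\frac{8\Sigma}L.\tag{10}$$

Apply construction (8) to these classes, and let $\delta_s=D(\mu^{\otimes k_s}\|\pi_s)/k_s$. Concavity of entropy gives $\mathbb ES(\hat P_{Y_i})\le S_i$. Together with (3), this yields

$$\delta_0\le\mathrm{TC}(\mu)+\frac{nq\log(k_0+1)}{k_0}=\mathrm{TC}(\mu)+O(\epsilon n).$$

Since KL divergence is additive over products,

$$\delta_{s+1}=\frac{D(\mu^{\otimes k_s}\|\nu_s)}{k_s}=\delta_s-\frac{\mathbb E\log w_s(Y;F_s)-\log A_s}{k_s},$$

where $Y\sim\mu^{\otimes k_s}$. As $\delta_{R+1}\ge0$, we obtain

$$\sum_{s=0}^R\frac{\mathbb E\log w_s(Y;F_s)}{k_s}\le\mathrm{TC}(\mu)+O(\epsilon n)+\sum_{s=0}^R\frac{\log A_s}{k_s}.\tag{11}$$

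For the left side, apply (5) to each $e\in F_s$ and (4) to each $e\in\mathcal P$. The losses in (5) are $O(\lambda)$, because $\log k_s\le2\lambda\le2L$. Hence

$$\begin{aligned}\mathbb E\log w_s(Y;F_s)&\ge k_s\sum_{e\in F_s}I_e-O(\lambda)|F_s|-z\sum_{e\in\mathcal P}p_e\big(2K+p^{-1/2}k_sI_e\big)\\&\ge k_s\sum_{e\in F_s}I_e-O(\lambda)|F_s|-n-z\sqrt p\,k_sJ(\mu).\end{aligned}$$

Divide by $k_s$ and sum. By (6), (10) and $\sum_s1/k_s=O(1/L)$, the left side of (11) is at least

$$\Sigma-O(\epsilon)(\Sigma+n)-\tfrac12\sqrt p\,J(\mu).$$

For the right side, use (9) and $\sum_{s>r}1/k_s\le1/k_r$ to get

$$\sum_s\frac{\log A_s}{k_s}\le\frac{10\lambda n}{k_0}+O(\lambda)\sum_r\frac{|F_r|}{k_r}=O(\epsilon)(\Sigma+n).$$

Therefore, for some $C_1=C_1(q)$,

$$(1-C_1\epsilon)\,\Sigma\le\mathrm{TC}(\mu)+C_1\epsilon n+\tfrac12\sqrt p\,J(\mu).$$

We may assume $C_1\epsilon\le\frac12$, so that $(1-C_1\epsilon)^{-1}\le1+2C_1\epsilon\le2$. Since $\mathrm{TC}(\mu)\le n\log q$, it follows that $\Sigma\le\mathrm{TC}(\mu)+O(\epsilon n)+\sqrt p\,J(\mu)$. Now apply (10) and (1). ∎

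Some term such as $J$ is necessary. If all variables equal one fair coin, then $S=\log2$ but $S_B=(n-|\mathcal E|)\log2$. Clamping removes this kind of global dependence. Applying Theorem 4 to each $\mu^U$, and then Lemma 1, gives

$$S(\mu)\le\mathbb E\,S_B(\mu^U)+C\epsilon n+\Big(2\tau+\frac{\sqrt p}{2\tau}\Big)n\log q.\tag{12}$$

For $\tau=p^{1/4}\le4/L$, the last term is also $O(\epsilon n)$.

## 5 BOUNDING THE PARTITION FUNCTION

### 5.1 AN UPPER BOUND FOR ALL POTENTIALS

**Theorem 5.** *Let $G$ be $(d,p)$-spread, and let $L=\log(1/p)$. With probability at least $1-(dL)^{-n}$, every model on $G$ satisfies*

$$\log Z-Cn\,\frac{\log(dL)}L\ \le\ \log Z_B^{\mathbb M}\ \le\ \log Z_B.$$

*Proof.* Point masses lie in $\mathbb M$ and have $S_B=0$, so always $Z\le q^nZ_B^{\mathbb M}$. After increasing $C$, this settles the case where $\epsilon$ is too large for Theorem 4.

Otherwise, let $\mu$ be the distribution of the model, so that $\log Z=S(\mu)-\mathbb E_\mu(E)$. The distributions $\mu^U$ average to $\mu$, and expected energy is linear. Thus (12) with $\tau=p^{1/4}$ gives

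$$\log Z\le\mathbb E\big[-\mathcal F_B(\mu^U)\big]+O(\epsilon n).$$

The marginals of each $\mu^U$ lie in $\mathbb M\subseteq\mathbb L$, which proves both inequalities. ∎

For fixed $d$ and $p=d/n$, the failure probability is smaller than any exponential in $n$. The result therefore survives conditioning on any event of probability $\exp(-O(n))$. In particular, it holds for random $d$-regular graphs, by the enumeration of Bender and Canfield (1978).

Factors of bounded arity on a spread factor graph are also covered. Give each factor a vertex whose state lists its arguments, and enforce consistency by hard constraints. This changes neither $Z$ nor $Z_B$.

### 5.2 MATCHING EXAMPLES

Let $\Gamma(G)=\sup\log(Z/Z_B)$, where the supremum is over all models on $G$ with $q$ states.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for $200\le d\le n$, with probability tending to 1 as $n\to\infty$,*

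$$c\,n\,\frac{\log d}{\log n}\ \le\ \Gamma\big(G(n,d/n)\big)\ \le\ C\,n\,\frac{\log d+\log\log n}{\log n}.$$

*Hence $\Gamma=\Theta(n\log d/\log n)$ for $d\ge\log n$, and $\Gamma=o(n)$ iff $d=n^{o(1)}$.*

*Proof.* For $d\le\sqrt n$, the upper bound is Theorem 5. For larger $d$, it follows from $\Gamma\le n\log q$.

For the lower bound, let $n\ge10$. A set $A$ of at least $n/2$ vertices spans at least $d|A|/5$ edges in expectation. By a Chernoff bound, it spans fewer than $d|A|/8$ with probability at most $\exp(-0.007dn)$. A union bound over $2^n$ sets shows that, with high probability, this happens for no such $A$.

Each such $A$ then contains a subgraph of minimum degree at least $d/8$. Breadth-first search in that subgraph finds a cycle of length at most $g=2+2\log n/\log(d/8-1)$. Removing cycles greedily, we obtain $N\ge n/(2g)$ vertex-disjoint cycles.

On their edges put $\theta_{ij}=-\beta\,\mathbf 1\{x_i\ne x_j\}$, and set all other potentials to zero. If $n'$ vertices lie off the cycles, then $Z\ge q^{n'+N}$.

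To bound $Z_B$, discard the terms $-I_e\le0$ for edges outside the cycles, and orient each cycle. The Bethe entropy of a cycle is the sum of the conditional entropies $S(X_j\mid X_i)$ along its edges. Each edge satisfies

$$S(X_j\mid X_i)-\beta\Pr(X_i\ne X_j)\le\log\big(1+(q-1)\exp(-\beta)\big).$$

Thus $\log Z_B\le n'\log q+n(q-1)\exp(-\beta)$. Letting $\beta\to\infty$ gives $\Gamma\ge N\log q$. ∎

## 6 CONSEQUENCES FOR APPROXIMATION ERROR

### 6.1 EFFECT OF COUNTING NUMBERS AND POLYTOPE

Raising $c_i$, lowering $\rho_e$ or enlarging the polytope can only increase the estimate of $Z$. By Theorem 5, such an increase has at most $C\epsilon n$ of error to correct.

**Corollary 7.** *On the event of Theorem 5, consider any model, any counting numbers with all $c_i\ge1$ and $\rho_e\le1$, and any $\mathbb M\subseteq\mathbb K\subseteq\mathbb K'\subseteq\mathbb L$. Then*

$$\big|\log Z_B^{\mathbb K}-\log Z\big|\le\max\Big\{\big|\log Z_A^{\mathbb K'}-\log Z\big|,\ C\epsilon n\Big\}.$$

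*Proof.* We have $\log Z-C\epsilon n\le\log Z_B^{\mathbb K}\le\log Z_A^{\mathbb K'}$. ∎

This includes TRW with edge weights optimized for the particular model. It also limits an effect described by Weller (2015, §6.2), in which the slack of the local polytope compensates for a deficit in the Bethe entropy. Here, tightening the polytope worsens the Bethe estimate by at most $C\epsilon n$.

With $c_i=1$, the edge counting numbers cannot be raised further while keeping the upper bound. Suppose that all $\rho_e\ge0$, and that $\rho_e\ge1+\alpha$ on a matching of size $N$, where $0<\alpha\le1$. Impose equality constraints on the matching and no other potentials. Then $\log Z=(n-N)\log q$, whereas

$$\log Z_A\le(n-2N)\log q+N(1-\alpha)\log q=\log Z-\alpha N\log q.$$

So on graphs with a matching of linear size and $\epsilon\to0$, the Bethe value $\rho=1$ is the largest fixed uniform edge counting number that gives an asymptotic upper bound for all potentials.

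### 6.2 BALANCED AND FRUSTRATED CYCLES

Weller (2015, §6.3) observed that one balanced cycle lowers $Z_B/Z$ by at most a factor of 2, whereas one frustrated cycle can raise it without limit. Theorem 5 shows that this asymmetry persists among exponentially many overlapping cycles. When $\epsilon\to0$, any error of order $n$ in $\log Z_B$ must be an overestimate.

It also makes every Bethe lower bound asymptotically tight on these graphs. For example, attractive binary models satisfy $Z_B\le Z$ (Ruozzi, 2012), as do balanced models by flipping variables. For these, $0\le\log Z-\log Z_B\le C\epsilon n$. The mesh algorithm of Weller and Jebara (2014a) therefore estimates the true $\log Z$ to within $O(\epsilon n)$.

### 6.3 MARGINALS

A related counting argument shows that BP describes the clamped distributions $\mu^U$. Let $\psi_{ij}=\exp\theta_{ij}$. Let $\psi_i=\exp\theta_i$ for $i\notin U$, and let $\psi_i$ be the indicator of the clamped value for $i\in U$.

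In the clamped model, let $m_{i\to j}$ be the true marginal of $X_i$ after deleting edge $ij$, and let $m_{i\to\emptyset}$ be its true marginal with nothing deleted. Writing $\mathcal N(i)$ for the neighbors of $i$ in the model, the BP equations for messages and beliefs are

$$m_{i\to j}(x_i)\propto\psi_i(x_i)\prod_{l\in\mathcal N(i)\setminus j}\ \sum_{x_l}\psi_{il}(x_i,x_l)\,m_{l\to i}(x_l),\qquad j\in\mathcal N(i)\cup\{\emptyset\}.\tag{13}$$

Let $\mathrm{Res}(\mu^U)$ be the sum, over all these equations, of the total variation distance between the two normalized sides.

**Theorem 8.** *Fix $q,d,\Delta$, a finite set $\Theta\subset\mathbb R$, $\tau\in(0,\frac12]$ and $\eta>0$. Let $p$ be sufficiently small in terms of these, and let $G$ be $(d,p)$-spread with $\sum_jp_{ij}\le d$ for all $i$. With probability at least $1-\exp(-n/\eta)$, every model on a subgraph of $G$ of maximum degree at most $\Delta$, with all potential values in $\Theta$, satisfies $\mathbb E\,\mathrm{Res}(\mu^U)\le\eta n$. Proof in Appendix.*

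Thus the true distribution is a mixture of distributions whose marginals are, on average, given by approximate BP fixed points. By (12), their average Bethe value $-\mathcal F_B$ is at least $\log Z$, up to an error per variable that vanishes as $p\to0$ and then $\tau\to0$.

## 7 CONCLUSION

For almost every sparse topology, the Bethe approximation is an asymptotic upper bound on the partition function of every model. On these graphs, the guarantee that motivates smaller edge counting numbers is already available from Bethe, up to $o(n)$, and a further increase in the estimate can gain no more than this.

Our results are asymptotic, and we have not optimized constants. The bounds on $Z$ concern the global Bethe optimum, which BP need not find, and they do not limit overestimation on frustrated models. For bounded degree, a factor of $\log\log n$ separates the two sides of Theorem 6. We do not know whether it can be removed.

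## APPENDIX

### A.1 PROOF OF LEMMA 2

Let $e=ij$. Write $P=\mu_{ij}$ and $Q=\mu_i\otimes\mu_j$, and let $\hat P$ be the empirical distribution on $e$.

**Proof of (4).** We have $\hat I_e\le D(\hat P\|Q)$, so (3) gives $\mathbb E_{Q^{\otimes k}}T_e\le(k+1)^{q^2}$. The function $f=\sqrt p\,T_e$ takes values in $[0,1]$, where $\exp f\le1+2f$. By the Gibbs variational inequality,

$$\mathbb E_{P^{\otimes k}}f\le kD(P\|Q)+\log\mathbb E_{Q^{\otimes k}}\exp f\le kI_e+2\sqrt p\,(k+1)^{q^2}.$$

Divide by $\sqrt p$.

**Proof of (5).** On the support of $P$, put $\ell=\log(P/Q)$. Let $\Lambda$ be the sum of $\ell$ over the $k$ samples, so that $\mathbb E\Lambda=kI_e$. Expanding logarithms,

$$k\hat I_e=\Lambda+kD(\hat P\|P)-kD(\hat P_i\|\mu_i)-kD(\hat P_j\|\mu_j).$$

By (3) and Jensen's inequality, each subtracted term has mean at most $q\log(k+1)$. Since $\log T_e=\min\{k\hat I_e,L/2\}$, we obtain

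$$\mathbb E\log T_e\ge kI_e-\mathbb E(\Lambda-L/2)^+-2q\log(k+1).$$

Using $kI_e\le L/4$ and $(u-L/4)^+\le u^2/L$,

$$\mathbb E(\Lambda-L/2)^+\le\mathrm{Var}(\Lambda)/L\le k\,\mathbb E_P\ell^2/L.$$

It therefore suffices to show that

$$\mathbb E_P\ell^2\le(2+\log k)I_e+q^2(\log k)^2/k.\tag{14}$$

Let $\phi(u)=u-1+\exp(-u)\ge0$, and note that $\mathbb E_P\phi(\ell)\le I_e$. For all real $u$, we have $u^2\le(2+u^+)\phi(u)$. For $u\le0$, this follows from the exponential series. For $u\ge0$, it is equivalent to $(2+u)\exp(-u)+u-2\ge0$, whose left side vanishes at 0 and is nondecreasing.

Hence the outcomes with $\ell\le\log k$ contribute at most $(2+\log k)I_e$ to $\mathbb E_P\ell^2$. For each remaining outcome, $Q\ge P^2$ implies $P\le\exp(-\ell)$. Its contribution is thus at most $\ell^2\exp(-\ell)\le(\log k)^2/k$, because $\ell>\log k\ge2$. There are at most $q^2$ outcomes, which proves (14). ∎

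### A.2 PROOF OF THEOREM 8

Here constants may depend on all the fixed parameters of the theorem. Let $\gamma>0$, to be chosen later. We write $o(1)$ for a quantity that tends to 0 as $p\to0$ at fixed $\gamma$, uniformly in $n$ and the model.

**Step 1: few clamped vertices have dependent neighbors.** A *template* $\sigma$ consists of a set $U$, a set $H$ of pairs within $\mathcal V\setminus U$, edge potentials on $H$ with values in $\Theta$, and singleton potentials on $\mathcal V\setminus U$ whose values are sums of at most $\Delta+1$ elements of $\Theta$. It defines a distribution on the variables outside $U$.

Every clamped model in the theorem is described by a template with $H\subseteq\mathcal E$. The template does not record which edges join $U$ to the other vertices. Summing over all templates,

$$\sum_\sigma p_H\le\exp(O(n))\prod_{e\in\mathcal P}\big(1+|\Theta|^{q^2}p_e\big)\le\exp(C_2n).$$

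Call $A\subseteq\mathcal V\setminus U$ *bad* if $|A|\le\Delta$ and $X_A$ has total correlation above $\gamma$ under the template. Let $N(\sigma)$ count the vertices $v\in U$ that are adjacent in $G$ to every element of some bad set. Put

$$B(\sigma)=\sum_{v\in U}\ \sum_{A\text{ bad}}\ \prod_{j\in A}p_{vj},\qquad a=p^{-1/2}.$$

Then

$$(1+a)^{N(\sigma)}\le\prod_{v\in U}\Big(1+a\sum_{A\text{ bad}}\mathbf 1\{vj\in\mathcal E\ \ \forall j\in A\}\Big).$$

In each term of the expanded product, the required edges are distinct and lie outside $H$. So (2) gives

$$\mathbb E\big[\mathbf 1\{H\subseteq\mathcal E\}(1+a)^{N(\sigma)}\big]\le p_H\exp(aB(\sigma)).$$

Multiply by $\exp(-aB(\sigma))$, sum over templates, and apply Markov's inequality. With probability at least $1-\exp(-n/\eta)$, every template with $H\subseteq\mathcal E$ satisfies

$$N(\sigma)\log(1+a)\le aB(\sigma)+(C_2+1/\eta)n.\tag{15}$$

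**Step 2: average over the clamping.** Fix such a graph and a model. Random clamping produces a random template. The total correlation of $X_A$ is at most $\sum_{j\in A}I(X_{A\setminus j};X_j)$. Writing $A'=A\setminus j$, and using $p_{vj}\le p$ and Lemma 1,

$$\mathbb EB(\sigma)\le\frac p\gamma\sum_v\sum_{\substack{A'\subseteq\mathcal V\setminus v\\|A'|<\Delta}}\Big(\prod_{l\in A'}p_{vl}\Big)\frac{\Delta\log q}\tau\le\frac{pn\exp(d)\,\Delta\log q}{\gamma\tau}.$$

Thus (15) gives $\mathbb EN(\sigma)=o(1)\,n$. Clamped neighbors contribute nothing to a total correlation, and each neighborhood has total correlation at most $\Delta\log q$. It follows that

$$\mathbb E\sum_{v\in U}\mathrm{TC}\big(\mu^U_{\mathcal N(v)}\big)\le(\gamma+o(1))n.$$

Let $\kappa_v$ be the total correlation of $X_{\mathcal N(v)}$ conditional on $X_v$, averaged over $X_v$ under $\mu^U$. Given $t$, the event $v\in U$ has probability $t\ge\tau$ and is independent of $U\setminus v$. Hence the left side above equals $\mathbb E[t\sum_v\kappa_v]$, and

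$$\mathbb E\sum_v\kappa_v\le(\gamma+o(1))\,n/\tau.\tag{16}$$

**Step 3: independence gives the BP equations.** At clamped vertices, (13) holds exactly. For $v\notin U$, let $\omega$ be the distribution of $X_{\mathcal N(v)}$ in the clamped model with all edges at $v$ deleted. For any value $x_v$,

$$\omega(x_{\mathcal N(v)})\propto\frac{\mu^U(x_{\mathcal N(v)}\mid x_v)}{\prod_{j\in\mathcal N(v)}\psi_{vj}(x_v,x_j)}.$$

Choose $x_v$ with conditional total correlation at most $\kappa_v$, and apply Pinsker's inequality. Reweighting by a function bounded above and away from zero is Lipschitz in total variation, and reweighting by a product function preserves product distributions. So $\omega$ is within $O(\sqrt{\kappa_v})$ of a product distribution $\omega'$.

Every message entering or leaving $v$, and the marginal $m_{v\to\emptyset}$, is a marginal of a distribution proportional to

$$\omega(x_{\mathcal N(v)})\,\psi_v(x_v)\prod_{l\in\mathcal N(v)\setminus j}\psi_{vl}(x_v,x_l)$$

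for the appropriate $j$. Replacing $\omega$ by $\omega'$ changes each of these by $O(\sqrt{\kappa_v})$. After the replacement, the incoming messages are the factors of $\omega'$, and (13) holds exactly at $v$. The normalized right side of (13) is Lipschitz in the messages, so the residual at $v$ is $O(\sqrt{\kappa_v})$.

By (16) and Jensen's inequality,

$$\mathbb E\,\mathrm{Res}(\mu^U)=O\big(n\sqrt{\gamma+o(1)}\big),$$

with a constant independent of $\gamma$. Choosing first $\gamma$ and then $p$ small enough completes the proof. ∎
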